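# Sharp Generalization Rates for Learned Optimization Surrogates: A Time-Averaging Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end learning requires solving a decision problem many times. The ProjectNet method of Cristian, Harsha, Perakis and Quanz (2025) replaces the solver by $T$ projected gradient steps on a surrogate objective with a learned quadratic term. Their generalization bound multiplies the Rademacher complexity of the learned matrices by a factor that can grow exponentially in $T$. For standard step sizes, we determine the worst-case generalization gap up to an absolute constant, jointly in the depth, the eigenvalue range and the Rademacher complexity. The gap is at most of the order of the square root of that complexity, at every depth and without strong convexity. At convergence, the usual dependence on the condition number improves to its square root. Matching lower bounds hold for linear programs, and for every algorithm that selects a surrogate from the class. For $p$-dimensional classes and $N$ samples we obtain the optimal rate $\sqrt{p/N}$, with no dependence on depth or curvature. We also find the exact step-size threshold for guarantees that are uniform in depth.

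## 1. Introduction

Many operational decisions come from solving one optimization model repeatedly with different inputs, such as travel times or demands. When the inputs are forecasts, it is natural to train the forecasting model on the cost of the resulting decisions. This puts a solver inside the training loop, which is expensive. Cristian et al. (2025) propose to learn a cheaper solver. Their ProjectNet adds a learned quadratic term to the objective and runs a fixed number of projected gradient steps. The learned solver must then perform well on instances it has not seen.

For example, consider a shortest path problem with uncertain edge costs. A strongly curved quadratic term makes the iterations converge quickly, but it also distorts the decision. An accurate surrogate should therefore have little curvature in some directions. In these directions a small change in the learned matrix accumulates over the iterations. Guarantees based on the sensitivity of the decision deteriorate as a result.

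However, the solver is judged by its cost, and the cost is more stable than the decision. We quantify this difference exactly. Our contributions are the following.

1. **A Sharp Generalization Bound:** We replace the generalization theorem of Cristian et al. (2025) by a bound with a stationary term and a transient term (Theorem 1). Both are at most of the order of the square root of the Rademacher complexity, even for singular matrices. The proof compares the cost of the last iterate with its average over a window of iterations.

2. **Matching Lower Bounds:** Both terms are necessary for linear programs with linear maps from cost vectors to matrices (Theorem 2). This determines the minimax excess cost of learning within the class. It also shows that the worst-case gap can peak at an intermediate depth.

3. **Parametric Rates and Step Sizes:** For $p$-dimensional classes, including the constant and linear classes of ProjectNet, the gap is $O(\sqrt{p/N})$ uniformly in depth and curvature (Corollary 1). This is optimal over such classes. Our step-size condition cannot be relaxed, even to equality (Proposition 5).

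4. **Nonsmooth Costs and Uncertain Constraints:** The results extend to proximal steps and to feasible regions that depend on the instance. For surrogates solved to optimality, the sharp rate needs no smoothness (Theorem 3).

### 1.1. Some Related Literature

**Generalization of unrolled algorithms.** The closest work is Cristian et al. (2025), whose bound we recall in Section 2. Chen et al. (2020) relate generalization to the stability and convergence of layers that solve unconstrained, strongly convex quadratic problems. Behboodi et al. (2020) and Schnoor et al. (2021) bound the error of unfolded thresholding networks through Lipschitz constants and covering numbers, with logarithmic dependence on depth in the nonexpansive case. Shultzman et al. (2023) control the effect of depth through the norms of the weights. Sambharya and Stellato (2024) give PAC-Bayes certificates, and Li and Beeson (2026) use contraction to study learning from solver iterates. It is well known that convex gradient steps are nonexpansive (see Hardt et al. 2016), and this alone removes exponential growth in $T$. Our rates are smaller than any that follow from the Lipschitz constant of the final cost together with vector contraction.

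**Learning with and of regularizers.** Wilder et al. (2019) use quadratic smoothing for end-to-end learning. Tan et al. (2026) learn forecasts under a fixed quadratic term and obtain bounds inversely proportional to its curvature. In inverse problems, Ratti (2023) and Alberti et al. (2024) combine stability of the exact regularized solution with covering numbers. Corollary 1 follows that pattern, using an estimate on the cost that holds at every finite depth and without uniqueness of the solution.

**Transient behavior.** The $O(1/t)$ decay of the residual in Proposition 1 is classical (Brézis 1973; Beck 2017, Chapter 10), and we include a proof for our range of step sizes. Scieur et al. (2022) show that the error of unrolled derivatives can rise before it falls. Our transient term is a related effect, for the generalization gap.

**Paper organization:** Section 2 gives the setting. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 treats nonsmooth costs, uncertain constraints and the limit $T\to\infty$.

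## 2. Meta-Optimization Framework

Let $\mathcal P\subset\mathbb R^d$ be a compact convex set that contains $0$ and has diameter at most $D$. An instance $u$ has objective $g_u$. For step sizes $\eta,\gamma>0$ and a matrix-valued function $L$, ProjectNet computes

$$
\hat w_0=0,\qquad \hat w_{t+1}=\pi_{\mathcal P}\big(\hat w_t-\eta\nabla g_u(\hat w_t)-\gamma L(u)\hat w_t\big),\tag{1}
$$

where $\pi_{\mathcal P}$ is the Euclidean projection. It returns $\hat w_{L,T}(u)=\hat w_T$. Given i.i.d. instances $u^1,\dots,u^N$, the expected and empirical costs are

$$
C(L)=\mathbb E_u\, g_u(\hat w_{L,T}(u)),\qquad \hat C(L)=\frac1N\sum_{n=1}^N g_{u^n}(\hat w_{L,T}(u^n)).
$$

We learn $L$ from a class $\mathscr L$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, suprema are assumed measurable, and $K$ is an absolute constant that may change between occurrences.

**Assumption 1 (regularity).** On $\mathcal P$, each $g_u$ is convex, $\alpha$-smooth and $\beta$-Lipschitz, with values in a common interval of length $B$. For each $L\in\mathscr L$ and each possible instance $u$, the matrix $L(u)$ is symmetric with eigenvalues in $[\sigma_{\min},\sigma_{\max}]$, where $\sigma_{\min}\ge0$ and $\sigma_{\max}>0$.

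**Assumption 2 (step sizes).** $\eta\alpha+\gamma\sigma_{\max}<2$.

We call the step sizes *standard* if $\eta\alpha+\gamma\sigma_{\max}\le1$, that is, if $\eta$ is at most the inverse smoothness of the surrogate objective.

**Definition 1 (complexity and gap).** With independent uniform signs $\varepsilon_{nij}$, let

$$
\mathscr R_N=\mathbb E\sup_{L\in\mathscr L}\frac1N\sum_{n=1}^N\sum_{i,j}\varepsilon_{nij}L_{ij}(u^n),\qquad 
\Gamma=\mathbb E\sup_{L\in\mathscr L}\big(C(L)-\hat C(L)\big).
$$

An empirical minimizer $\hat L$ satisfies $\mathbb E\,C(\hat L)-\inf_{\mathscr L}C\le\Gamma$. Theorem 2 of Cristian et al. (2025) bounds $C-\hat C$ by a confidence term plus

$$
\sqrt2\,\beta\gamma D\sum_{j=0}^{T-1}(1-\gamma\sigma_{\min}+\alpha)^j\cdot\mathscr R_N.\tag{2}
$$

The factor in (2) stays bounded as $T$ grows only if $\gamma\sigma_{\min}>\alpha$.

To state our bound, put

$$
a=\gamma\sigma_{\max},\qquad \theta=\min\{1,2-\eta\alpha-a\},\qquad \mu=\min\{\gamma\sigma_{\min},\theta\},\qquad G=\frac{aD^2}{\eta}.
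$$

For standard step sizes, $\theta=1$ and $\mu=\gamma\sigma_{\min}$. The number $G/2$ is the bound of Cristian et al. (2025, Proposition 2) on the regret of the surrogate, so $G$ is the natural unit of cost. The depth enters through

$$
\tau_t=\sum_{j=0}^{t-1}(1-\mu)^j,\qquad \tau=\tau_T,\qquad h=1+a\tau,\qquad q=(1-\mu)^T.
$$

Note that $1\le\tau\le T$ and $\mu\tau=1-q$. Our rate is

$$
\Phi_T(r)=\underbrace{\min\{\sqrt h\,r,\sqrt r\}}_{\text{stationary}}+\underbrace{\min\{hr,\sqrt{qr}\}}_{\text{transient}}\ \le\ 2\sqrt r,\qquad 0\le r\le1.\tag{3}
$$

## 3. Generalization Through Time Averaging

### 3.1. Analytical properties

We first fix one instance and remove the units. Put $P=\mathcal P/D$, $f(w)=\eta g_u(Dw)/D^2$ and $A=\gamma L(u)$. Then $P$ has diameter at most one, $f$ is $\eta\alpha$-smooth, and $A$ belongs to

$$
\mathcal A=\{A=A^\top:\ \gamma\sigma_{\min}I\preceq A\preceq aI\}.
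$$

For use in Section 5, we allow an additional convex term $\chi$ that is continuous on $P$ and equal to $+\infty$ elsewhere. In (1), $\chi$ is zero on $P$. Define

$$
\varphi=f+\chi,\qquad U_A(w)=w-\nabla f(w)-Aw,\qquad w_0=0,\qquad w_{t+1}=\operatorname{prox}_\chi U_A(w_t),
$$

where $\operatorname{prox}_\chi(z)$ minimizes $\chi(w)+\frac12\|w-z\|^2$. This map is nonexpansive. Write $\psi_t(A)=\varphi(w_t)$ for the cost after $t$ steps, and $\|v\|_A^2=v^\top Av$.

We may replace $\nabla f$ by its projection onto the span of $P$, since this does not change the iterates. For $x,y\in P$ there is then a symmetric matrix $H$ with $0\preceq H\preceq\eta\alpha I$ and $\nabla f(x)-\nabla f(y)=H(x-y)$. Indeed, for relative interior points, mollify $f$ within the span and average its Hessian along the segment. The set of admissible $H$ is compact, so we can remove the mollification and pass to boundary points.

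Thus $U_A(x)-U_A(y)=(I-M)(x-y)$, where $M=H+A$ satisfies $\mu I\preceq A\preceq M\preceq(2-\theta)I$. We have $\|I-M\|\le1-\mu$ and $(I-M)^2\preceq I-\theta M\preceq I-\theta A$. Therefore

$$
\|U_A(x)-U_A(y)\|\le(1-\mu)\|x-y\|,\qquad 
\|U_A(x)-U_A(y)\|^2\le\|x-y\|^2-\theta\|x-y\|_A^2.\tag{4}
$$

For $t\ge1$ define the residual $\xi_t=U_A(w_{t-1})-U_A(w_t)$. Optimality of the proximal step gives $U_A(w_{t-1})-w_t\in\partial\chi(w_t)$, so $\xi_t-Aw_t\in\partial\varphi(w_t)$. Since $\|w_t\|_A\le\sqrt a$, every $z\in P$ satisfies

$$
\varphi(w_t)-\varphi(z)\le\|\xi_t\|\,\|w_t-z\|+\sqrt a\,\|w_t-z\|_A.\tag{5}
$$

Once the residual is small, a displacement affects the cost mainly through its $A$-seminorm. We first apply this along a single trajectory.

**Proposition 1 (drift of the cost).** *The norms $\|\xi_t\|$ are nonincreasing, and*

$$
\|\xi_t\|\le\frac6{\theta t},\qquad \|\xi_T\|\le\frac{24q}{\theta\tau}.\tag{6}
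$$

*Moreover, for $t,t'\ge n\ge1$,*

$$
|\psi_t(A)-\psi_{t'}(A)|\le e+\sqrt{2ae},\qquad e=\min\{\|\xi_n\|,\ |t-t'|\,\|\xi_n\|^2\}.\tag{7}
$$

*Proof.* Let $s_t=\|w_{t+1}-w_t\|\le1$. By nonexpansiveness and (4),

$$
s_t\le\|\xi_t\|\le(1-\mu)s_{t-1},
$$

so both sequences are nonincreasing.

Let $F=\varphi+\frac12\|\cdot\|_A^2$, whose smooth part is $(2-\theta)$-smooth. Adding the descent inequality for that part to the subgradient inequality for $\chi$ at $w_{t+1}$ gives $F(w_{t+1})\le F(w_t)-\frac\theta2s_t^2$. Also $\xi_{t+1}\in\partial F(w_{t+1})$, so $F(w_{t+1})-\min F\le\|\xi_{t+1}\|\le s_t$. With $c=3/\theta$, it follows that

$$
S_t:=\sum_{j\ge t}s_j^2\le s_t^2+\frac2\theta s_t\le cs_t.
$$

Hence $S_{t+1}\le S_t-S_t^2/c^2$, and $1/S_{t+1}\ge1/S_t+1/c^2$ as long as $S_{t+1}>0$. Since $S_0\le c^2$, we get $S_t\le c^2/(t+1)$. For $j=\lfloor t/2\rfloor$ we have $(t-j+1)s_t^2\le S_j$, so $s_t\le2c/(t+1)$. This proves the first bound in (6).

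Now take $j=\lceil\tau/2\rceil-1\le T-1$. Then $(1-\mu)^j\ge1-\mu\tau/2\ge1/2$, and

$$
\|\xi_T\|\le(1-\mu)^{T-j}s_j\le2q\cdot\frac{12}{\theta\tau}.
$$

Finally, $\|w_t-w_{t'}\|\le\min\{1,|t-t'|\,\|\xi_n\|\}$. Monotonicity of $\partial\varphi$ gives

$$
\|w_t-w_{t'}\|_A^2\le\langle\xi_t-\xi_{t'},w_t-w_{t'}\rangle\le2e.
$$

Applying (5) at $t$ and at $t'$ proves (7). ∎

Next we compare the trajectories of two matrices. They can be far apart in the $A$-seminorm at one iteration, but (4) prevents this from lasting. We therefore consider the averaged cost

$$
\bar\psi_{n,k}=\frac1k\sum_{t=n}^{n+k-1}\psi_t.
$$

The average is used only in the analysis. The algorithm still returns its last iterate.

**Proposition 2 (averaging reduces sensitivity).** *On $\mathcal A$, the function $\psi_T$ is $6h/\theta$-Lipschitz. For $n,k\ge1$, the function $\bar\psi_{n,k}$ is Lipschitz with constant*

$$
\frac6\theta+(\tau_n+k)\sqrt{\frac a{\theta k}}.\tag{8}
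$$

*Proof.* Let $w_t,w'_t$ be the iterates for $A,A'$. Put $\epsilon=\|A-A'\|$ and $v_t=w_t-w'_t$. Since $\|w'_t\|\le1$,

$$
\|v_{t+1}\|\le\|U_A(w_t)-U_A(w'_t)\|+\epsilon.
$$

By (4), this gives $\|v_t\|\le\tau_t\epsilon$ and

$$
\theta\|v_t\|_A^2\le\|v_t\|^2-\|v_{t+1}\|^2+(2\tau_t+1)\epsilon^2.
$$

Summing over the window and using $\tau_{n+j}\le\tau_n+j$, we obtain

$$
\theta\sum_{t=n}^{n+k-1}\|v_t\|_A^2\le\epsilon^2\Big(\tau_n^2+\sum_{j=0}^{k-1}(2\tau_n+2j+1)\Big)=\epsilon^2(\tau_n+k)^2.\tag{9}
$$

By (5), (6) and $\tau_t\le t$,

$$
\psi_t(A)-\psi_t(A')\le\frac{6\epsilon}\theta+\sqrt a\,\|v_t\|_A.
$$

At $t=T$ the right side is at most $(6/\theta+a\tau)\epsilon\le6h\epsilon/\theta$. Its average over the window is at most $\epsilon$ times (8), by (9) and Cauchy–Schwarz. Exchanging $A$ and $A'$ completes the proof. ∎

A longer window lowers the Lipschitz constant and raises the drift. Balancing the two produces $\Phi_T$.

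**Proposition 3 (Lipschitz approximation).** *For each $r\in(0,1]$ there is a $\Lambda$-Lipschitz function $\bar\psi$ on $\mathcal A$ with $|\psi_T-\bar\psi|\le E$, where $E$ and $\Lambda$ do not depend on the instance and*

$$
E+\Lambda ar\le K\theta^{-2}a\,\Phi_T(r).\tag{10}
$$

*In particular, if $\|A-A'\|\le ar$, then*

$$
|\psi_T(A)-\psi_T(A')|\le K\theta^{-2}a\,\Phi_T(r).\tag{11}
$$

*Proof.* We distinguish three cases.

*Case 1: $hr\le\sqrt{qr}$.* Here $\Phi_T(r)\ge hr$. Take $\bar\psi=\psi_T$, $E=0$ and $\Lambda=6h/\theta$.

*Case 2: $a\tau r\ge1$.* Here $\Phi_T(r)\ge\sqrt r$. Take $\bar\psi=\bar\psi_{n,n}$ with $n=\lceil1/(ar)\rceil$. Then $n\le T$, and $an\le3/r$ because $a<2$. By (8), we may take $\Lambda=10/(\theta\sqrt r)$. In (7) we have $e\le6ar/\theta$, so we may take $E=10a\sqrt r/\theta$.

*Case 3: neither condition holds.* Here $hr<2$, so $\Phi_T(r)\ge\sqrt{h/2}\,r+\sqrt{qr}$. Put

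$$
k_0=\min\{\tau,\ ar\tau^2/q\},\qquad k=\lceil k_0\rceil\le2\tau,
$$

with $k_0=\tau$ if $q=0$. Take $\bar\psi=\bar\psi_{T,k}$. By (8),

$$
\Lambda ar\le\frac{6ar}\theta+3ar\tau\sqrt{\frac a{\theta k_0}}
=\frac{6ar}\theta+\frac{3a}{\sqrt\theta}\max\{\sqrt{a\tau}\,r,\sqrt{qr}\}.
$$

In (7), with $n=t'=T$, we have $e\le k_0\|\xi_T\|^2\le576\,aqr/\theta^2$. So we may take $E=610\,a\sqrt{qr}/\theta^2$.

This proves (10) in every case. The left side of (11) is at most $2E+\Lambda ar$. ∎

### 3.2. The generalization bound

**Theorem 1 (generalization bound).** *Suppose Assumptions 1 and 2 hold, and let $r=\min\{1,\mathscr R_N/\sigma_{\max}\}$. For every $T\ge1$,*

$$
\Gamma\le\min\Big\{K\theta^{-2}\,G\,\Phi_T(r),\ \ 2\sqrt2\,\beta\gamma D\tau\,\mathscr R_N\Big\}.\tag{12}
$$

*With probability at least $1-\delta$, every $L\in\mathscr L$ satisfies*

$$
C(L)\le\hat C(L)+\Gamma+B\sqrt{\frac{\log(1/\delta)}{2N}}.
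$$

The second bound in (12) is the routine consequence of nonexpansiveness. For standard step sizes it is (2) with $\alpha$ deleted, apart from a factor $2$ due to symmetrization. The first bound is the new one. It does not involve $\beta$ or the dimension, and it is at most $K\theta^{-2}G\sqrt r$ for all $T$ and all $\sigma_{\min}\ge0$.

**Corollary 1 (parametric classes).** *Under the same assumptions, let $Q\ge3$ and $p\ge1$. Suppose that for every $s\in(0,1]$, the class $\mathscr L$ has an $s\sigma_{\max}$-net of size at most $(Q/s)^p$ in the norm $\sup_u\|L(u)\|$. Then, for every $T$,*

$$
\Gamma\le K\theta^{-2}G\sqrt{\frac{p\log Q}N}.
$$

*If $\mathscr L$ lies in an affine space of dimension $p$, one may take $Q=3$.*

For constant matrices the gap is thus at most $K\theta^{-2}Gd/\sqrt N$. For linear functions of $u\in\mathbb R^d$ it is at most $K\theta^{-2}Gd^{3/2}/\sqrt N$. Neither bound depends on $T$, on $\sigma_{\min}$ or on the number of constraints.

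> **The effect of depth.** Take standard step sizes and $\kappa=\sigma_{\max}/\sigma_{\min}\ge2$. Together with Section 4, Theorem 1 gives the following orders for the worst-case value of $\Gamma/G$.
>
> - If $\sigma_{\min}=0$ and $T\ge2$, it is $\min\{(1+aT)r,\sqrt r\}$.
> - As $T\to\infty$, it is $\min\{\sqrt\kappa\,r,\sqrt r\}$.
> - If $r\le\kappa^{-2}$, it rises from $r$ at $T=2$ to $\kappa r$ at $T=\lceil1/\mu\rceil$, and then falls to $\sqrt\kappa\,r$.

*Proof of Theorem 1.* We use the vector contraction inequality of Maurer (2016, Corollary 4). If $\phi_1,\dots,\phi_N$ are $\Lambda$-Lipschitz for the Frobenius norm, it states that

$$
\mathbb E_\varepsilon\sup_L\sum_n\varepsilon_n\phi_n(L(u^n))\le\sqrt2\,\Lambda\,\mathbb E_\varepsilon\sup_L\sum_{n,i,j}\varepsilon_{nij}L_{ij}(u^n).
$$

A $\Lambda$-Lipschitz function on $\mathcal A$ is also $\Lambda$-Lipschitz for the Frobenius norm. It extends to all matrices with the same constant, by McShane's extension theorem.

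Suppose first that $0<\mathscr R_N\le\sigma_{\max}$, so that $\gamma\mathscr R_N=ar$. The cost on instance $u$ is $(D^2/\eta)\psi_T(\gamma L(u))$. Replacing $\psi_T$ by the function $\bar\psi$ of Proposition 3, on every instance, changes $C-\hat C$ by at most $2ED^2/\eta$. Symmetrization and vector contraction then give

$$
\Gamma\le\frac{D^2}\eta\big(2E+2\sqrt2\,\Lambda\gamma\mathscr R_N\big)\le K\theta^{-2}G\,\Phi_T(r).
$$

If $\mathscr R_N=0$, the same argument works with any $r>0$, and we let $r\to0$. If $\mathscr R_N>\sigma_{\max}$, we apply (11) with $r=1$, since $\mathcal A$ has diameter at most $a$.

The estimate $\|v_T\|\le\tau\epsilon$ in the proof of Proposition 2 shows that the cost is $\beta\gamma D\tau$-Lipschitz in $L(u)$. Symmetrization and vector contraction give the second bound in (12).

Finally, changing one sample changes $\sup_L(C-\hat C)$ by at most $B/N$. McDiarmid's inequality gives the probability statement. ∎

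*Proof of Corollary 1.* By (11) and (3), there is $V=K\theta^{-2}G$ such that the class of cost functions has uniform diameter at most $V$, and every $s^2\sigma_{\max}$-net of $\mathscr L$ yields a uniform $sV$-net of that class. Symmetrization and Dudley's entropy integral (Wainwright 2019, Chapter 5) give

$$
\Gamma\le\frac{KV}{\sqrt N}\int_0^1\sqrt{p\log(Q/s^2)}\,ds\le KV\sqrt{\frac{p\log Q}N}.
$$

The class $\mathscr L$ has diameter at most $\sigma_{\max}$. In dimension $p$, the volume bound therefore provides nets of size $(3/s)^p$. ∎

## 4. Matching Lower Bounds

In Sections 4.1 and 4.2 we assume

$$
\eta\alpha+\gamma\sigma_{\max}\le1,\qquad \sigma_{\min}\le\sigma_{\max}/2,\qquad T\ge2.\tag{13}
$$

Thus $a\le1$, $\theta=1$ and $\mu=\gamma\sigma_{\min}\le a/2$. The last two conditions exclude degenerate cases: there is nothing to learn if $\sigma_{\min}=\sigma_{\max}$, and the first iterate does not depend on $L$.

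### 4.1. Two sensitive linear programs

We first show that (11) is sharp at every scale. In the first example, a perturbation accumulates in a direction of low curvature. In the second, it makes the trajectory reach a slanted constraint before time $T$. The constraint then turns the accumulated lead into a change of cost.

**Proposition 4.** *Assume (13) and let $r\in(0,1]$. There are a polytope $P\ni0$ of dimension at most three and diameter at most $\sqrt{19}$, a linear function $f$, and $A,A'\in\mathcal A$ with $\|A-A'\|_F\le ar$, such that*

$$
\Delta:=\psi_T(A')-\psi_T(A)\ge\frac{a\,\Phi_T(r)}{3072}.
$$

*Proof.* Let $\epsilon=ar/4$. For $0<\nu\le a/4$ and $m^2\le a\nu/4$, define

$$
J(\nu,m)=\begin{pmatrix}\mu+\nu&m\\ m&\mu+a/4\end{pmatrix},\qquad \lambda=1-\mu-\nu\ge\frac14.
$$

The matrix $J-\mu I$ is positive semidefinite with trace at most $a/2$, so $\mu I\preceq J\preceq aI$.

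In both examples $J$ acts on coordinates $(z,y)\in[0,3]\times[0,1]$, the coordinate $y$ has no other constraint, and its cost is $-2y$. Then $y_1=1$. From $y_t=1$, the next value before projection is $3-(\mu+a/4)-mz_t\ge3/2$. Hence $y_t=1$ for all $t\ge1$.

*The stationary term.* Put

$$
\omega=\max\{r,1/h\},\qquad \nu=a\omega/4,\qquad m=a\sqrt\omega/4,\qquad c=m+1/\tau,
$$

so that $\epsilon\le\nu\le m\le1/4$. Let $P=[0,3]\times[0,1]$, $f=-cz-2y$, $A=J(\nu,m-\epsilon)$ and $A'=J(\nu,m)$. For $1\le t\le T$, the iterates under $A'$ and $A$ are

$$
z'_t=m\lambda^{t-1}+\frac1\tau\sum_{j=0}^{t-1}\lambda^j,\qquad z_t=z'_t+\epsilon\sum_{j=0}^{t-2}\lambda^j.
$$

Indeed, these formulas solve the unprojected recursions, and their values lie in $[0,9/4]$.

For $0<x\le1$, the inequality $(1-x)^T\le1/(1+xT)$ gives $\sum_{j<T}(1-x)^j\ge1/(x+1/T)$. Since $T\ge2$, dropping the last term loses at most half of this sum. Using $\mu\le1/\tau$ and $1/T\le1/\tau$, we get

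$$
\Delta=c\epsilon\sum_{j=0}^{T-2}\lambda^j\ge\frac{c\epsilon}{4(\nu+1/\tau)}.
$$

Since $h\omega\ge1$, we have $1/\tau\le\omega(a+1/\tau)$. Therefore $\nu+1/\tau\le5\nu+\omega/\tau\le5\sqrt\omega\,c$, and

$$
\Delta\ge\frac{ar}{80\sqrt\omega}=\frac a{80}\min\{\sqrt h\,r,\sqrt r\}.\tag{14}
$$

*The transient term.* If $a\tau<1$ or $hr>q$, the transient term is at most twice the stationary term, and (14) suffices. So assume $a\tau\ge1$ and $hr\le q$. Now put

$$
\omega=\min\Big\{1,\frac q{h^2r}\Big\}\ge\frac1h,\qquad \nu=\frac{a\omega}4,\qquad m=\frac{a\sqrt\omega}8,\qquad c=\frac m\lambda\in\Big[m,\frac12\Big].
$$

In coordinates $(x,z,y)$, take

$$
f=-x/\tau-cz-2y,\qquad A=(\mu)\oplus J(\nu,m),\qquad A'=(\mu+\epsilon)\oplus J(\nu,m).
$$

Without constraints, the first coordinate would follow the increasing sequences

$$
X_t=\frac{\tau_t}\tau,\qquad X'_t=\frac1\tau\sum_{j<t}(1-\mu-\epsilon)^j.
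$$

Their recursions give $X_t-X'_t=\epsilon\sum_{j<t}(1-\mu)^{t-1-j}X'_j$. Since $\epsilon\tau\le hr/4\le1/4$, this difference is at most $X_t/4$. Also $X_T=1$, and $X_t\ge t/T$ by concavity. Put $b=1-X'_T$. Chebyshev's sum inequality and $a\tau\ge h/2$ yield

$$
\frac14\ge b\ge\frac{3\epsilon}4\sum_{j<T}(1-\mu)^{T-1-j}\frac jT\ge\frac{3\epsilon}4\cdot\tau\cdot\frac{T-1}{2T}\ge\frac{hr}{48}.\tag{15}
$$

We choose

$$
P=\{(x,z,y)\in[0,3]^2\times[0,1]:\ x-z\le1-b-c\},
$$

which contains $0$. Because $\lambda c=m$, the iterates under $A'$ are $(X'_t,c,1)$ for $1\le t\le T$. They reach the slanted face exactly at time $T$.

Under $A$, let $Y_t=X_t-(1-b)$. Then $Y_0<0$, $Y_T=b$, and

$$
Y_{t+1}=(1-\mu)Y_t+v,\qquad v=\frac1\tau-\mu(1-b)\ge\frac q\tau.
$$

Let $t_0\le T$ be the first time with $Y_{t_0}>0$. For $1\le t<t_0$ the iterates are $(X_t,c,1)$. We claim that for $t_0\le t\le T$ they are $(1-b+\zeta_t,\ c+\zeta_t,\ 1)$, where

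$$
\zeta_{t_0}=Y_{t_0}/2,\qquad \zeta_{t+1}=(1-\rho)\zeta_t+v/2,\qquad \rho=\mu+\nu/2.
$$

At time $t_0$, this is the projection of $(X_{t_0},c)$ onto the slanted half-space. From such a point, the next values of $(x,z)$ before projection are

$$
\big(1-b+(1-\mu)\zeta_t+v,\ \ c+\lambda\zeta_t\big).
$$

They violate the slanted constraint by $v+\nu\zeta_t>0$, and projecting onto it gives the stated recursion. By induction $0\le\zeta_t\le Y_t/2\le1/8$. The projected point therefore satisfies the box constraints and is the projection onto $P$. This proves the claim.

Next, $\zeta_t\ge\frac14\min\{Y_t,v/\rho\}$ by induction. If $\zeta_t\ge v/(4\rho)$, the recursion preserves that inequality. Otherwise $\zeta_t\ge Y_t/4$ and $\zeta_{t+1}\ge\zeta_t+v/4\ge Y_{t+1}/4$.

Finally, $\mu\le1/\tau\le2a/h\le2a\omega$ gives $\rho\le3a\omega$. With $v\ge aq/h$, we obtain $v/\rho\ge q/(3h\omega)\ge hr/3$. By (15), $\zeta_T\ge hr/192$, and so

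$$
\Delta=(1/\tau+c)\,\zeta_T\ge\frac{mhr}{192}=\frac a{1536}\min\{hr,\sqrt{qr}\}.
$$

The better of the two examples proves the proposition. ∎

Letting $r\to0$ shows that the worst-case Lipschitz constant of $\psi_T$ has order $h$. Applying vector contraction directly to $\psi_T$ therefore cannot give a rate better than $hr$.

### 4.2. Minimax optimality

We turn Proposition 4 into a learning problem by the usual no-free-lunch argument.

**Theorem 2 (lower bound).** *Assume (13). Each statement below holds for some polytope $\mathcal P$ of diameter at most $D$, the objectives $g_u(w)=u^\top w$, and a finite class $\mathscr L$ of linear maps satisfying Assumption 1.*

*(a) Given $N\ge1$ and $r\in(0,1]$, there is a finite family of distributions, each of which has*

$$
\mathscr R_N\le\sigma_{\max}r\qquad\text{and}\qquad\Gamma\ge G\,\Phi_T(r)/K.
$$

*For every algorithm that selects $\hat L\in\mathscr L$ from $N$ samples, one of these distributions has*

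$$
\mathbb E\,C(\hat L)-\min_{\mathscr L}C\ge G\,\Phi_T(r)/K.
$$

*(b) Given $1\le p\le N$, the class can be chosen in a $p$-dimensional affine space, with $\Gamma\ge G\sqrt{p/N}/K$ for some distribution.*

*Proof.* Take $P,f,A,A'$ from Proposition 4. Put $P_0=(D/7)P$ and $g(w)=\frac{D^2}{49\eta}f(7w/D)=\mathbf c^\top w$. Running (1) on $(P_0,g)$ reproduces the iterates of Proposition 4, scaled by $D/7$. The costs under $A'/\gamma$ and $A/\gamma$ thus differ by

$$
\bar\Delta=\frac{D^2\Delta}{49\eta}\ge\frac{G\,\Phi_T(r)}K.
$$

For an integer $M$, let $\mathcal P=P_0\times P_0\times\{0\}^M$, which has diameter at most $D$. An instance has a tag $i\in\{1,\dots,M\}$ and a type in $\{1,2\}$. It is $u=(\mathbf c,0,\mathbf e_i)$ for type 1 and $u=(0,\mathbf c,\mathbf e_i)$ for type 2. Let

$$
A^{(1)}=A\oplus A'\oplus aI,\qquad A^{(2)}=A'\oplus A\oplus aI.
$$

For $s\in\{1,2\}^M$, set $L_s(u)=A^{(s_i)}/\gamma$ on instances with tag $i$. This is a linear function of the last block of $u$. Let $\mathscr L=\{L_s\}$.

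The iteration separates over the blocks. Hence the cost of $L_s$ equals a constant when $s_i$ matches the type, and exceeds that constant by $\bar\Delta$ otherwise. Moving the supremum inside the sum in Definition 1 gives, for every distribution,

$$
\mathscr R_N\le\frac{\|A^{(1)}-A^{(2)}\|_F}{2\gamma}\le\sigma_{\max}r.
$$

(a) Let $M=2N$. For $s^*\in\{1,2\}^M$, draw the tag $i$ uniformly and give it type $s^*_i$. Every sample misses at least half of the tags. Choosing $s$ to be correct exactly on the observed tags gives $C(L_s)-\hat C(L_s)\ge\bar\Delta/2$.

Now draw $s^*$ uniformly. Given the sample, any algorithm errs on each unobserved tag with probability $1/2$. Its average excess cost is at least $\bar\Delta/4$, so the same holds for some $s^*$.

(b) Let $r=1$ and $M=p$, and draw the tag and type independently and uniformly. Let $Z_i$ be the number of samples with tag $i$ and type 1, minus the number with tag $i$ and type 2. Then

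$$
\sup_s\big(C(L_s)-\hat C(L_s)\big)=\frac{\bar\Delta}{2N}\sum_{i=1}^p|Z_i|.
$$

We have $\mathbb EZ_i^2=N/p$ and $\mathbb EZ_i^4\le N/p+3(N/p)^2\le4(N/p)^2$. Hölder's inequality gives

$$
\mathbb E|Z_i|\ge\frac{(\mathbb EZ_i^2)^{3/2}}{(\mathbb EZ_i^4)^{1/2}}\ge\frac12\sqrt{N/p}.
$$

Thus $\Gamma\ge\frac{\bar\Delta}4\sqrt{p/N}$, and $\Phi_T(1)\ge1$ finishes the proof. ∎

Under (13), Theorems 1 and 2 show that both the worst-case gap and the minimax excess cost, over problems with $\mathscr R_N\le\sigma_{\max}r$, have order $G\,\Phi_T(r)$. The worst case ranges over dimensions and objectives, and the hard instances have $\beta\le D/\eta$. For example, take $\sigma_{\min}=0$, $r=N^{-1/2}$ and $aT\ge N^{1/4}$. The worst-case gap then has order $GN^{-1/4}$, so the square root in (3) is unavoidable.

### 4.3. The step-size threshold

Without Assumption 2, no bound that is uniform in $T$ can vanish with $\mathscr R_N$.

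**Proposition 5.** *Suppose $\eta\alpha+\gamma\sigma_{\max}\ge2$ and $\gamma\sigma_{\min}<\min\{a,2\}$. For every $N$, every $r>0$ and all sufficiently large even $T$, there is a problem satisfying Assumption 1 with $\mathscr R_N\le\sigma_{\max}r$ and $\Gamma\ge D^2/(490\eta)$.*

*Proof.* Let $a_0=\min\{a,2\}$ and $0<\epsilon\le\min\{1/2,\ ar,\ a_0-\gamma\sigma_{\min}\}$. On $P=[0,1]$ take $f(x)=(1-a_0/2)x^2-x$, which is convex and $\eta\alpha$-smooth.

For $A'=a_0$, the iteration is $x\mapsto1-x$, so its cost is zero at even times. For $A=a_0-\epsilon$, it is $x\mapsto1-(1-\epsilon)x$. This converges to $1/(2-\epsilon)\in[1/2,2/3]$, where $f\le x^2-x\le-2/9$. Thus $\Delta\ge1/5$ for all large even $T$.

Apply the construction of Theorem 2(a), with objective $g$ on the block selected by the type and zero on the other block. The function $g$ is $\alpha$-smooth, and $\Gamma\ge\bar\Delta/2\ge D^2/(490\eta)$. ∎

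## 5. Extension to Nonsmooth Costs and Uncertain Constraints

Newsvendor costs are piecewise linear, and in two-stage problems the uncertainty enters the constraints. We now allow both. Let each instance have its own compact convex region $\mathcal P_u\ni0$ of diameter at most $D$. Let $g_u$ be convex and continuous on $\mathcal P_u$. We keep the bounds on the cost values and on the matrices from Assumption 1. As before, $r=\min\{1,\mathscr R_N/\sigma_{\max}\}$ and $\kappa=\sigma_{\max}/\sigma_{\min}\in[1,\infty]$.

**Theorem 3.** *(a) Suppose $g_u=g_u^0+g_u^1$, where $g^0_u$ is convex and $\alpha$-smooth and $g^1_u$ is convex and continuous. In (1), use the gradient of $g_u^0$, and replace the projection by the proximal map of $\eta g^1_u$ restricted to $\mathcal P_u$. Under Assumption 2, the first bound in (12) and Corollary 1 remain valid.*

*(b) Suppose instead that the decision is any minimizer of*

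$$
g_u(w)+\frac{\gamma}{2\eta}\,w^\top L(u)\,w\qquad\text{over }\mathcal P_u.
$$

*Then, with no condition on smoothness or step sizes,*

$$
\Gamma\le KG\min\{\sqrt\kappa\,r,\ \sqrt r\},
$$

*and Corollary 1 holds with $\theta=1$. For $\kappa\ge2$, the displayed bound is attained up to an absolute constant.*

*Proof.* (a) Propositions 1–3 concern one instance at a time and allow a general $\chi$. Take $\chi(w)=\eta g^1_u(Dw)/D^2$ on $\mathcal P_u/D$. The constants $E$ and $\Lambda$ do not depend on the instance, so the proofs in Section 3.2 apply unchanged.

(b) The minimizers and $G$ depend on $\gamma,\eta$ only through their ratio. Rescale both so that $a=1$, and apply (a) with $g^0_u=0$. Then $\theta=1$ and $\mu=1/\kappa$.

In normalized units, any minimizer $w^*$ satisfies $-Aw^*\in\partial\varphi(w^*)$, so it has residual zero. The proof of (7), with $w^*$ in place of $w_{t'}$, gives

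$$
|\psi_T(A)-\varphi(w^*)|\le6/T+\sqrt{12/T}.
$$

This is uniform in the instance and the matrix, so the bounds pass to the limit $T\to\infty$. If $\kappa<\infty$, then $h\to1+\kappa$ and $q\to0$. If $\kappa=\infty$, we use $\Phi_T(r)\le2\sqrt r$.

For sharpness, the stationary example of Proposition 4 is also valid with $T=\infty$, $1/\tau=\mu$ and $h=1+\kappa$. Its iterates converge to a fixed point of the projected gradient map, which minimizes the surrogate. Inserting (14) into the proof of Theorem 2(a) gives the matching lower bound. ∎

**Conclusions.** We determined the worst-case generalization rate of a learned quadratic surrogate. Averaging the cost over iterations removes the need for strong convexity and, at convergence, reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. Two small linear programs show that the rate cannot be improved under (13). As in the analysis of Cristian et al. (2025), we assumed exact projections and positive semidefinite matrices, which we take to be symmetric. Truncated projections, nonsymmetric matrices and the optimal dependence on $\theta$ near the step-size threshold remain open.
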